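# AN ENTROPY CRITERION AND TWO-SIDED REMAINDER BOUNDS FOR THE GAUSSIAN PROCESS OF A SEQUENTIAL DELTA-SEQUENCE ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**SUMMARY.** The maximum of the Gaussian process attached to a sequential delta-sequence estimator is studied for a Hölder density and arbitrary window widths. The delta-family is square integrable, concentrated at its own scale and mildly regular away from the origin. Near the origin it needs no smoothness. The excess of the maximum over the classical centering is bounded above and below by constant multiples of one entropy integral, apart from an explicit term tending to zero. This gives necessary and sufficient conditions for the limit law of Prakasa Rao (1979), which does not always hold, and for its sharper additive form. Under restrictions on the height and total variation of the family, the results extend to the centered estimator.

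## 1. INTRODUCTION

Recursive kernel estimators of a density were studied by Yamato (1971) and Deheuvels (1974). Prakasa Rao (1979) replaced the kernel by a delta-family in the sense of Walter and Blum (1979), and considered the Gaussian process $p_n$ having the covariance of the normalized estimator. His Theorem 3.4 states that, on a finite interval $I$,

$$\{\log(1/\Delta_n)\}^{-1/2}\sup_I p_n\to(2\gamma\sup_I f)^{1/2}\quad\text{in probability}.\tag{1.1}$$

Here $f$ is the density, $\Delta_n=\sum h_i^2/\sum h_i$ is an average of the window widths and $\gamma$ is a limiting variance factor. The argument follows Silverman (1976). We shall see that (1.1) can fail, either because of the windows or because of the delta-family.

For non-recursive kernel estimators, a limit distribution of the maximal deviation is due to Bickel and Rosenblatt (1973). Exact almost sure rates are due to Stute (1982) and Giné and Guillou (2002). For recursive kernel estimators, Mokkadem, Pelletier and Thiam (2006) obtain uniform large and moderate deviations, and Leulmi et al. (2025) obtain upper bounds on uniform rates. These results concern the dilations of one regular kernel. A general delta-family may oscillate on scales far below its window width.

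Gaussian theory offers two kinds of results. Those of Pickands (1967) and Marcus (1972) have sharp constants, but concern a fixed process on a growing interval. The theorems of Dudley (1967), Fernique (1975) and Talagrand (1987) apply uniformly to rough processes (see Zadik (2026) for a recent treatment). However, they determine the expected maximum only up to a constant factor, and so do not by themselves decide (1.1).

We keep the exact leading term and estimate the *remainder* from both sides. For a Hölder density and a concentrated delta-family with mildly regular tails (conditions (A1)–(A3) below), Theorem 3.4 shows exactly when (1.1) holds. It also gives the order of the remainder whenever an explicit entropy integral is large compared with $L^{-1/2}\log L$, where $L=\log(1/\Delta_n)$. We know of no earlier result of this kind.

Several ideas are borrowed. Rearranged increments are used as in Marcus and Pisier (1981). A balance between global entropy and local Gaussian width appears in Mourtada's (2023) estimate of the Wills functional. Comparing a random model with a "planted" one is familiar from random combinatorial problems; see Achlioptas and Coja-Oghlan (2008).

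The conditions and the covariance estimates are in Section 2. The theorems and examples are in Section 3.

## 2. THE SEQUENTIAL ESTIMATOR AND ITS COVARIANCE

Let $X_1,X_2,\dots$ be independent with density $f$. Let $\{\delta_t,\ 0<t\le1\}$ be real functions in $L_2(\mathbb R)$, and let $h_1,\dots,h_n\in(0,1]$. Put

$$\gamma_n=\sum_{i=1}^n h_i,\quad \pi_i=\frac{h_i}{\gamma_n},\quad \Delta_n=\sum_{i=1}^n\pi_ih_i,\quad f_n(x)=\sum_{i=1}^n\pi_i\delta_{h_i}(x-X_i).$$

Fix a compact interval $I$ of positive length. We assume throughout that, for some $A\ge1$ and $0<\eta\le1$:

**(A1)** $A^{-1}\le t\int\delta_t^2\le A$, and there are numbers $c_t$ with $|c_t|\le At^\eta$ such that
$$t\int_{|u-c_t|>tv}\delta_t^2(u)\,du\le Av^{-\eta},\qquad v\ge1.$$

**(A2)** $|f(x)-f(y)|\le A|x-y|^\eta$ for all $x,y$, and $M=\max_If=f(x_0)>0$, where $x_0\in I$.

In particular $f$ is bounded. Where stated, we also assume:

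**(A3)** For some $r>0$, $f$ is positive on $[x_0-2r,x_0+2r]$ and
$$t\int_{|u|>r}\{\delta_t(u+v)-\delta_t(u)\}^2du\le A|v|^\eta,\qquad |v|\le1.$$

*Remark:* Condition (A1) holds for $\delta_t(u)=t^{-1}K(u/t)$ whenever $0<\int(1+|u|)^\eta K^2(u)du<\infty$. The kernel may be signed or unbounded.

Condition (A3) holds if all $\delta_t$ vanish outside $[-r/2,r/2]$. So, when $f>0$ everywhere, it holds for every family with uniformly bounded supports. It also holds, after changing $A$ and $\eta$, if the modulus

$$\omega(v)=\sup_{0<t\le1}\ \sup_{|z|\le v}\Big[t\int\{\delta_t(u+tz)-\delta_t(u)\}^2du\Big]^{1/2}\tag{2.1}$$

is $O(v^k)$ for some $k>0$. Indeed, for $|v|\le r/2$ the left side in (A3) is then $O(\min\{(|v|/t)^{2k},t^\eta\})$. This covers the uniform, normal, Fejér and Dirichlet kernels.

Define

$$\sigma_n^2=\sum\pi_ih_i\int\delta_{h_i}^2,\qquad d_n^2(x)=\sigma_n^{-2}\sum\pi_ih_i\int\{\delta_{h_i}(u+x)-\delta_{h_i}(u)\}^2du.\tag{2.2}$$

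Then $A^{-1}\le\sigma_n^2\le A$. The constant $\gamma$ in (1.1) is $\lim\sigma_n^2$, whose existence we do not need. The function $d_n$ is continuous and at most 2, and $d_n(x-y)$ is a metric. Let

$$m(t)=\operatorname{Leb}\{x\in[-1,1]:d_n(x)\le t\},\qquad d_n^*(u)=\inf\{t:m(t)\ge u\}.$$

Thus $d_n^*$ is the nondecreasing rearrangement of $d_n$. It is continuous, since $m$ is strictly increasing on the range of $d_n$ over $[-1,1]$. Also

$$m(d_n^*(u))\ge u,\qquad m(t)<u\ \text{ for }t<d_n^*(u).\tag{2.3}$$

Fix $B>0$. A number $b\in(0,1)$ is called an *admissible scale* if, with $L=\log(1/b)$,

$$\sum\{\pi_i:h_i>bL^B\}\le L^{-3}.\tag{2.4}$$

By Markov's inequality, **$b=\Delta_n$ is admissible with $B=3$ for any windows with $\Delta_n<1$.** For an admissible $b$ put

$$\mu_n=(2M\sigma_n^2L)^{1/2},\qquad \rho=\frac{\log L}{\sqrt L},\qquad J_n=\int_0^\infty\min\Big\{\frac s{\sqrt L},\ d_n^*(be^{-s^2})\Big\}ds.\tag{2.5}$$

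The value $J_n=\infty$ is allowed. Below, $c,C,L_0$ are positive constants depending only on the family, $f$, $I$ and $B$. They do not depend on $n$, $b$ or the windows. We always take $L\ge L_0$.

Write $g(s)=d_n^*(be^{-s^2})$. Let $s_*$ be the unique solution of $g(s)=s/\sqrt L$, so that $s_*\le2\sqrt L$. Set

$$\varepsilon=\frac{s_*}{\sqrt L},\qquad \zeta=\frac{s_*^2}{\sqrt L},\qquad D=\int_{s_*}^\infty g(s)ds,\qquad S(t)=\inf\{s\ge s_*:g(s)\le t\}.$$

Then

$$J_n=\tfrac12\zeta+D,\qquad \int_0^\varepsilon S(t)dt=\zeta+D,\qquad \varepsilon\sqrt{\log L}\le\zeta+\rho,\tag{2.6}$$

$$J_n\le\int_0^\infty g(s)ds\le2s_*+D.\tag{2.7}$$

Let $U\subset I$ be a closed interval of length $\ell=L^{-3/\eta}$ containing $x_0$, and let $w=2bL^{B+6/\eta}$. The principal part of the normalized covariance of $f_n$ is

$$R(x,y)=\frac1{M\sigma_n^2}\sum\pi_ih_i\int\delta_{h_i}(x-u)\delta_{h_i}(y-u)f(u)du.$$

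**Lemma 2.1:** (i) *$R(x,x)=f(x)/M+O(L^{-3})$ uniformly in $x$. In particular $R(x,x)=1+O(L^{-3})$ on $U$.*

(ii) *If $|x-y|\ge w$, then $|R(x,y)|\le CL^{-3}$ and $d_n(x-y)>1$.*

(iii) *The quantity $R(x,x)+R(y,y)-2R(x,y)$ is at most $Cd_n^2(x-y)$. Under (A3) it is at least $cd_n^2(x-y)-C|x-y|^\eta$ for $x,y\in U$.*

*Proof:* By (2.4), for each fixed $k>0$,

$$\sum\pi_ih_i^k\le L^{-3}+(bL^B)^k=O(L^{-3}).\tag{2.8}$$

Splitting the integral at $|u-c_t|=\sqrt t$ gives
$$t\int\delta_t^2(u)|f(x-u)-f(x)|du\le Ct^{\eta^2/2}.$$
With (2.8) this proves (i).

Suppose $|x-y|\ge2tv$ with $v\ge1$. For each $u$, one of $|x-u-c_t|$ and $|y-u-c_t|$ is at least $tv$. The Cauchy–Schwarz inequality gives

$$t\int|\delta_t(x-u)\delta_t(y-u)|du\le2Av^{-\eta/2}.\tag{2.9}$$

Use this with $v=L^{6/\eta}$ when $h_i\le bL^B$, and use (2.4) for the other terms. For $|x-y|\ge w$, both $|R(x,y)|$ and $|2-d_n^2(x-y)|$ are then at most $CL^{-3}$. This proves (ii).

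With $v=x-y$, the quantity in (iii) equals

$$\frac1{M\sigma_n^2}\sum\pi_ih_i\int\{\delta_{h_i}(u+v)-\delta_{h_i}(u)\}^2f(y-u)du.$$

The upper bound holds because $f$ is bounded. For the lower bound, note that $f(y-u)\ge c$ when $y\in U$ and $|u|\le r$, and apply (A3). ∎

## 3. EXTREMES OF THE GAUSSIAN PROCESS AND OF THE ESTIMATOR

Let $p_n$ be a centered Gaussian process with covariance $\gamma_n\operatorname{cov}(f_n(x),f_n(y))$. All Gaussian processes below are continuous in quadratic mean, and we take separable measurable versions. Continuity of the paths is not assumed.

We use four known facts about a centered Gaussian process $G$ on a set $T$. Balls refer to the metric $\|G(x)-G(y)\|_2$. The first three facts are in Adler and Taylor (2007, Chapters 1–2), and the fourth is due to Talagrand (1987).

**(G1)** If $N(t)$ balls of radius $t$ cover $T$, then $E\sup G\le C\int_0^\infty\sqrt{\log N(t)}\,dt$.

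**(G2)** Let all variances be at most $v^2$. If $E\sup G<\infty$, each of the events $\pm(\sup G-E\sup G)>vy$ has probability at most $e^{-y^2/2}$ for $y>0$. If $E\sup G=\infty$, then $\sup G=\infty$ almost surely, as follows by considering finite subsets.

**(G3)** If $G'$ is another centered Gaussian process with $\|G(x)-G(y)\|_2\le\|G'(x)-G'(y)\|_2$ for all $x,y$, then $E\sup G\le E\sup G'$.

**(G4)** If $E\sup G<\infty$, there is a probability measure $\nu$ on $T$ such that, for every $x$,
$$\int_0^\infty\{-\log\nu(\operatorname{ball}(x,t))\}^{1/2}dt\le CE\sup G.$$

With independent white noises $W_i$, define

$$Y(x)=(M\sigma_n^2)^{-1/2}\sum\sqrt{\pi_ih_i}\int\delta_{h_i}(x-u)\sqrt{f(u)}\,W_i(du),$$

$$q(x)=\sum\sqrt{\pi_ih_i}\,(\delta_{h_i}*f)(x)\int\sqrt f\,dW_i.$$

Then $Y$ has covariance $R$, and we may take $p_n=\sigma_n\sqrt M\,Y-q$.

Splitting at $|u-c_t|=\sqrt t$ and using Cauchy–Schwarz on each part gives $t(\delta_t*f)^2\le Ct^{\eta/2}$. Hence $\operatorname{var}q(x)\le CL^{-3}$ by (2.8). Moreover
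$$\operatorname{var}\{q(x)-q(y)\}\le A\int\{f(x-u)-f(y-u)\}^2du\le2A^2|x-y|^\eta.$$
By (G1), $E\sup_I|q|\le CL^{-3/2}\sqrt{\log L}$. Therefore

$$P(\sup_I|q|>\rho)\le C/L,\tag{3.1}$$

and it is enough to study $Y$.

**Lemma 3.1:** *Assume (A3). If $T\subset U$ is compact and $\operatorname{Leb}T\ge be^{-s_*^2}$, then*
$$E\sup_TY\ge cD-C(\zeta+\rho).$$

*Proof:* The stationary process
$$Z(x)=\sigma_n^{-1}\sum\sqrt{\pi_ih_i}\int\delta_{h_i}(x-u)W_i(du)$$
has metric $d_n(x-y)$. Let $F$ be a fractional Brownian motion with increment variance $|x-y|^\eta$, independent of $Y$. By Lemma 2.1(iii) and (G3),

$$cE\sup_TZ\le E\sup_TY+E\sup_UF\le E\sup_TY+CL^{-3/2}.\tag{3.2}$$

We may therefore suppose $E\sup_TZ<\infty$. Take $\nu$ from (G4) for $Z$ on $T$, and let $\lambda$ be normalized Lebesgue measure on $T$.

For $t<\varepsilon$, (2.3) gives $m(t)\le be^{-S(t)^2}$. Hence

$$\int\nu(\operatorname{ball}(x,t))\lambda(dx)=\int\lambda(\operatorname{ball}(y,t))\nu(dy)\le e^{s_*^2-S(t)^2}.$$

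By Markov's inequality, $-\log\nu(\operatorname{ball}(x,t))\ge S(t)^2-s_*^2-\log2$ on a set of $\lambda$-measure at least $1/2$. Averaging (G4) over $\lambda$ gives

$$E\sup_TZ\ge c\int_0^\varepsilon\{S(t)-s_*-1\}dt=c(D-\varepsilon).$$

Now use (3.2) and (2.6). ∎

**Theorem 3.2:** *With probability at least $1-C/L$,*
$$\sup_IY\ge\sqrt{2L}-C\rho.$$
*Under (A3), with probability at least $1-C/L$,*
$$\sup_IY\ge\sqrt{2L}+cJ_n-C\rho.$$

*Proof:* We first show that conditioning $Y$ to be high at a uniformly chosen point hardly changes its law. We then maximize near that point.

For $x,y\in U$ put $v(x)=R(x,x)^{1/2}$, $\xi(x)=Y(x)/v(x)$ and $\kappa=E\xi(x)\xi(y)$. We have
$$E\{Y(x)-Y(y)\}^2=\{v(x)-v(y)\}^2+2v(x)v(y)(1-\kappa).$$
So Lemma 2.1 gives

$$1-\kappa\le Cd_n^2(x-y),\quad\text{and under (A3)}\quad1-\kappa\ge c_1d_n^2(x-y)-CL^{-3}.\tag{3.3}$$

Take $\theta=\min(1,c_1/4)$ under (A3), and $\theta=0$ otherwise. Define $u>0$ by

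$$\tfrac12u^2=L+\theta s_*^2-K_0\log L,$$

where the constant $K_0$ is chosen below. For $L_0$ large, $L\le u^2\le10L$. With $\bar\Phi$ the standard normal tail, let

$$H=\frac1{\ell\,\bar\Phi(u)}\int_U1\{\xi(x)>u\}dx,\qquad k(x,y)=\frac{P(\xi(x)>u,\ \xi(y)>u)}{\bar\Phi(u)^2}.$$

Then $EH=1$ and $\operatorname{var}H=\ell^{-2}\iint_{U^2}(k-1)$. Recall that $e^{-u^2}\le Cu^2\bar\Phi(u)^2$.

If $|x-y|\ge w$, then $|\kappa|\le CL^{-3}$. The derivative of the joint tail with respect to $\kappa$ is the bivariate normal density at $(u,u)$, which is at most $Ce^{-u^2}$ in this range. Hence $k-1\le CL^{-2}$.

For any pair, the joint tail is at most $P(\xi(x)+\xi(y)>2u)\le e^{-u^2/(1+\kappa)}$. Since $\kappa/(1+\kappa)\le\frac12-\frac14(1-\kappa)$,

$$k(x,y)\le CL^{1-K_0}b^{-1}\exp\{\theta s_*^2-L(1-\kappa)/4\}.\tag{3.4}$$

By (2.3), the pairs with $d_n(x-y)<\varepsilon$ have measure at most $\ell be^{-s_*^2}$. They contribute at most $CL^{1-K_0}/\ell$ to $\operatorname{var}H$.

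For the remaining pairs with $|x-y|<w$, the exponential in (3.4) is bounded. This is clear if $\theta=0$, and otherwise follows from (3.3) and $L\varepsilon^2=s_*^2$. These pairs contribute at most $CL^{1-K_0}w/(b\ell)$.

Taking $K_0=3+B+9/\eta$, we obtain $\operatorname{var}H\le CL^{-2}$. Consequently, for every event $\mathcal E$,

$$\Big|P(\mathcal E)-\frac1\ell\int_UP(\mathcal E\mid\xi(x)>u)\,dx\Big|\le E|H-1|\le C/L.\tag{3.5}$$

On $\{\xi(x)>u\}$ we have $\sup_IY\ge v(x)u$. So (3.5) shows that, with probability at least $1-C/L$,

$$\sup_IY\ge\sqrt{2L}+c\theta\zeta-C\rho.\tag{3.6}$$

This proves the first assertion.

Now assume (A3). Fix $x\in U$ at distance at least $w$ from the ends of $U$. This excludes a fraction $2w/\ell\le1/L$ of $U$. Put
$$T_x=x+\{y\in[-1,1]:d_n(y)\le\varepsilon\}\ \text{ if }\varepsilon\le1,\qquad T_x=U\ \text{ if }\varepsilon>1.$$
By Lemma 2.1(ii) and (2.3), Lemma 3.1 applies to $T_x$. Also $d_n(y-x)\le2\varepsilon$ for $y\in T_x$.

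Write $Y(y)=a(y)\xi(x)+Y'(y)$, where the process $Y'$ is independent of $\xi(x)$. By (3.3) and Lemma 2.1, on $T_x$,

$$|a(y)-1|\le\alpha:=C(\varepsilon^2+L^{-3}),\qquad \|Y'(y)\|_2\le\|Y(y)-Y(x)\|_2\le C\varepsilon.$$

In particular $E\sup_{T_x}Y'\ge E\sup_{T_x}Y-\alpha$.

Conditioning on $\xi(x)>u$ leaves the law of $Y'$ unchanged. By (G2) and $\bar\Phi(u+1)/\bar\Phi(u)\le e^{-u}$, with conditional probability at least $1-C/L$,

$$u<\xi(x)\le u+1,\qquad \sup_{T_x}Y'\ge E\sup_{T_x}Y'-C\varepsilon\sqrt{\log L}.$$

On this event, Lemma 3.1, (2.6) and $\alpha u\le C(\zeta+\rho)$ give

$$\sup_IY\ge u-\alpha(u+2)+E\sup_{T_x}Y-C\varepsilon\sqrt{\log L}\ge\sqrt{2L}+cD-C(\zeta+\rho).\tag{3.7}$$

By (3.5), the final bound in (3.7) holds with unconditional probability at least $1-C/L$. Take a convex combination of (3.6) and (3.7), giving (3.7) a small constant weight. The coefficients of both $\zeta$ and $D$ are then positive, and $J_n=\zeta/2+D$. ∎

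**Theorem 3.3:** *With probability at least $1-1/L$,*
$$\sup_IY\le\sqrt{2L}+C(J_n+\rho).$$

*Proof:* Suppose $J_n<\infty$. If points of $I$ have mutual $d_n$-distances greater than $2t$, the corresponding translates of $\{|y|\le1:d_n(y)\le t\}$ are disjoint. So there are at most $(|I|+2)/m(t)$ such points. Taking $t=\varepsilon$, we cover $I$ by $N\le Ce^{L+s_*^2}$ balls $T_j\subset I$ of $d_n$-radius $2\varepsilon$.

Next we cover one $T_j$ by balls of radius $2t$, where $t<\varepsilon$. By (2.3), $m(t)\ge be^{-S(t)^2}$.

If $\varepsilon\le1/3$, the translates about points of $T_j$ lie within $d_n$-distance 1 of its center. By Lemma 2.1(ii) they lie in an interval of length $2w$, so $2w/m(t)$ balls suffice.

If $\varepsilon>1/3$, then $L<9s_*^2$, and we use the bound $(|I|+2)/m(t)$.

In both cases $L^Ce^{10S(t)^2}$ balls suffice. By Lemma 2.1(iii), (G1) and (2.6),

$$E\sup_{T_j}Y\le C\int_0^\varepsilon\{S(t)+\sqrt{\log L}\}dt\le C(J_n+\rho).$$

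The variances on $I$ are at most $1+CL^{-3}$. Apply (G2) to each $T_j$ with
$$y=\sqrt{2\log(NL)}\le\sqrt{2L}+C(\zeta+\rho),$$
and add the $N$ probabilities. ∎

We can now state the main result.

**Theorem 3.4:** *Assume (A1)–(A3). For every $n$, all windows in $(0,1]$ and every admissible scale with $L\ge L_0$,*

$$P\Big\{cJ_n-C\frac{\log L}{\sqrt L}\ \le\ \sup_Ip_n-\mu_n\ \le\ CJ_n+C\frac{\log L}{\sqrt L}\Big\}\ge1-\frac CL.\tag{3.8}$$

*Consequently, let $b_n\to0$ be admissible scales with a common $B$. Then:*

(i) *$\sup_Ip_n/\mu_n\to1$ in probability if and only if*

$$\int_0^\infty d_n^*(b_ne^{-s^2})\,ds=o\big(\sqrt{\log(1/b_n)}\big).\tag{3.9}$$

(ii) *$\sup_Ip_n-\mu_n\to0$ in probability if and only if $J_n\to0$.*

*The same statements hold for $-\inf_Ip_n$ and $\sup_I|p_n|$. Without (A3), (3.8) holds with $cJ_n$ omitted, and both conditions remain sufficient.*

*Proof:* Theorems 3.2 and 3.3 and (3.1) give (3.8), and (ii) follows. Since $\mu_n\asymp\sqrt L$, (3.8) also shows that the convergence in (i) is equivalent to $J_n=o(\sqrt L)$. By (2.6) this means $s_*=o(\sqrt L)$ and $D=o(\sqrt L)$. By (2.7) it is therefore equivalent to (3.9). The statements for the infimum and the absolute value follow from the symmetry of the law of $p_n$. ∎

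If $h_n\to0$ and $\gamma_n\to\infty$, then $\Delta_n\to0$. If also $\sigma_n^2\to\gamma$, then under (A1)–(A3) **the law (1.1) holds if and only if (3.9) holds with $b_n=\Delta_n$.**

*Remark:* The constants $c,C$ are not identified. If $J_n$ is large compared with $\rho$, then (3.8) gives the sign and exact order of the remainder. If $J_n=O(\rho)$, it gives only a remainder $O_P(\rho)$.

For families with a little regularity, the criterion involves the windows alone. With $\omega$ as in (2.1), let

$$\Omega=\int_0^\infty\omega(e^{-s^2})ds,\qquad \Lambda_n=\int_0^\infty\Big[\sum\{\pi_i:h_i<\Delta_ne^{-s^2}\}\Big]^{1/2}ds.$$

The first of these is Fernique's classical integral.

**Theorem 3.5:** *Assume (A1)–(A3).*

(i) *Suppose $\Omega<\infty$, $h_n\to0$, $\gamma_n\to\infty$ and $\sigma_n^2\to\gamma$. Then (1.1) holds if and only if $\Lambda_n=o(\sqrt{\log(1/\Delta_n)})$.*

(ii) *Let $\delta_t(u)=t^{-1}K(u/t)$. Then (1.1) holds for all sequences $h_n\downarrow0$ with $\gamma_n\to\infty$ and $\Delta_n=O(h_n)$ if and only if $\Omega<\infty$.*

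*Proof:* Take $b=\Delta_n$ and write $\Pi(y)=\sum\{\pi_i:h_i<y\}$. Splitting the sum (2.2) at $h_i=be^{-s^2/2}$ gives
$$g(s)\le C\omega(e^{-s^2/2})+C\,\Pi(be^{-s^2/2})^{1/2}.$$
On the other hand, (2.9) gives $d_n^2(x)\ge c\,\Pi(|x|/C)$. Hence $g(s)\ge c\,\Pi(be^{-(s+C)^2})^{1/2}$, after enlarging $C$. Thus

$$c\Lambda_n-C\le\int_0^\infty g(s)ds\le C(\Omega+\Lambda_n).$$

This proves (i). It also proves sufficiency in (ii), where $\Lambda_n$ is bounded.

For necessity, suppose $\Omega=\infty$ and put $\omega_0(z)=\|K(\cdot+z)-K\|_2$. For $0\le z\le v/2$, average the square of the inequality $\omega_0(z)\le\omega_0(y)+\omega_0(y+z)$ over $y\in[v,3v/2]$. Since $\omega(v)\le2\omega(v/2)$, we get

$$\omega^2(v)\le\frac Cv\int_v^{2v}\omega_0^2(y)dy.\tag{3.10}$$

Build the windows in blocks $k=0,1,\dots$. Block $k$ consists of $N_k$ equally spaced decreasing values filling $(2^{-k-1},2^{-k}]$. Keep the earlier blocks fixed, let $n$ be the last index of block $k$, and let $N_k\to\infty$.

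Then $d_n^2(x)$ converges uniformly on $[-1,1]$ to an average of $\omega_0^2(x/h)/\|K\|_2^2$ over $h\in[2^{-k-1},2^{-k}]$, with weight proportional to $h$. By (3.10) this limit is at least $c\,\omega^2(2^k|x|)$. Rearrangement preserves uniform convergence, and $\Delta_n\ge2^{-k-1}$. So Fatou's lemma gives $\int_0^\infty g\to\infty$, while $L\le(k+1)\log2$.

Choose $N_k$ so large that $\int_0^\infty g\ge k\sqrt L$ at the end of the block, and that the sum of the windows in the block is at least $2^k$ times the sum of all earlier windows. Then (3.9) fails and $\gamma_n\to\infty$. For $n$ in block $k+1$ we have $\Delta_n\le2^{1-k}\le8h_n$, as required. ∎

We return to the estimator, and write $\hat p_n=\sqrt{\gamma_n}(f_n-Ef_n)$. The next proof uses Lindeberg's method with a smoothed maximum, as in Chatterjee (2005); see also Chernozhukov, Chetverikov and Kato (2013).

**Theorem 3.6:** *Assume (A1)–(A3) and $|\delta_t|\le A/t$. Let $V_n\ge3$ bound the total variations of $\delta_{h_1},\dots,\delta_{h_n}$. Let $b_n\to0$ be admissible with a common $B$, and suppose*

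$$\{\log(1/b_n)\}^3\{\log(nV_n)\}^4=o(\gamma_n).\tag{3.11}$$

*Then the two inequalities inside (3.8) hold for $\hat p_n$ with probability tending to one. Assertions (i) and (ii) of Theorem 3.4 also hold for $\hat p_n$.*

*Proof:* Put $N=\lceil nV_n\rceil$ and $\tau=L^{-1/2}$. Divide $I$ into $N$ equal cells.

The oscillation of $h_i\delta_{h_i}(\cdot-X_i)$ on a given cell is at most $2A$ and has mean at most $CV_n/N$. The sum over $i$ of these independent oscillations therefore has a bounded exponential moment. Hence the largest oscillation of $\hat p_n$ on a cell is $O_P(\gamma_n^{-1/2}\log N)=o_P(\tau)$.

Also $E\{p_n(x)-p_n(y)\}^2\le CV_n|x-y|$. By (G1) and (G2), the largest oscillation of $p_n$ on a cell is $O_P(\sqrt{n^{-1}\log N})=o_P(\tau)$. So it suffices to compare the maxima over one point from each cell.

Let $\beta=\tau^{-1}\log N$ and $F(z)=\beta^{-1}\log\sum_{k\le N}e^{\beta z_k}$. Then $\max z_k\le F(z)\le\max z_k+\tau$. Put $w_k(z)=e^{\beta z_k}/\sum_le^{\beta z_l}$.

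For real $y$, choose a smooth $\varphi$ with values in $[0,1]$, equal to 1 on $(-\infty,y+\tau]$ and to 0 on $[y+2\tau,\infty)$, with $|\varphi^{(j)}|\le C\tau^{-j}$ for $j\le3$. Differentiation and Jensen's inequality give, for $0\le t\le1$,

$$\Big|\frac{d^3}{dt^3}\varphi(F(z+tv))\Big|\le\frac{C\beta^2}\tau\sum_kw_k(z+tv)|v_k|^3\le\frac{C\beta^2}\tau\sum_kw_k(z)|v_k|^3e^{\beta|v_k-\bar v|},$$

where $\bar v=\sum_lw_l(z)v_l$.

Let $v$ be the $i$-th summand of $\hat p_n$ on the grid, or a centered Gaussian vector with the same covariance. In both cases $Ev_k^2\le C\pi_i\le C/\gamma_n$. In the first case also $|v_k|\le C\gamma_n^{-1/2}$. Since $\beta=o(\sqrt{\gamma_n})$, in both cases, for each fixed $z$,
$$E|v_k|^3e^{\beta|v_k-\bar v|}\le C\pi_i\gamma_n^{-1/2}.$$

Replace the summands by independent Gaussian ones, one at a time. The Taylor terms up to order two cancel in expectation. The total change in $E\varphi(F)$ is thus at most $C\beta^2\tau^{-1}\gamma_n^{-1/2}$, which tends to zero by (3.11). Hence, uniformly in $y$,

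$$P(\sup_I\hat p_n\le y)\le P(\sup_Ip_n\le y+3\tau)+o(1),$$

and the same holds with the two processes exchanged. As $\tau\le\rho$, the result follows from (3.8). ∎

In the following examples $h_n=n^{-a}$ with $0<a<1$, and $f$ is Hölder and positive everywhere. The scale $b_n=h_n$ is admissible for large $n$ with $B=4a/(1-a)$, since the sum in (2.4) is $O(L^{-4})$. For this scale $L=a\log n$, whereas $\log(1/\Delta_n)\sim\min(a,1-a)\log n$.

*Example 1:* Let $\Omega<\infty$. Then $g(s)\le C\omega(e^{-s^2})$, so $J_n\to0$ by dominated convergence. Under (A1) and (A2) we obtain

$$\sup_Ip_n-(2M\sigma_n^2a\log n)^{1/2}\to0\quad\text{in probability}.$$

Suppose $\sigma_n^2\to\gamma$. For $a\le1/2$ this sharpens (1.1). For $a>1/2$ the limit in (1.1) must be multiplied by $\sqrt{a/(1-a)}$, even for the normal kernel.

*Example 2:* For $\beta>0$ put $\psi(z)=\exp(z^{-1/(2\beta)})$. Let $K$ be the bounded density proportional to $1+\sin\psi(z)$ on $(0,1)$. We claim that

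$$\|K(\cdot+v)-K\|_2\asymp(\log1/v)^{-\beta},\qquad v\downarrow0.$$

The set where $\psi>v^{-1/4}$ has length $O((\log1/v)^{-2\beta})$. On the rest of $(0,1)$, $|\psi'|\le C\psi^2\le Cv^{-1/2}$, and the endpoints contribute $O(v)$ to the squared norm. This gives the upper bound.

For the lower bound, let $\psi(z_0)=v^{-2}$. On $[z_0/2,z_0]$ the phases $2\psi(z)$, $2\psi(z+v)$ and $\psi(z)\pm\psi(z+v)$ have monotone derivatives of size at least $c/v$. Integration by parts shows that $\{\sin\psi(z+v)-\sin\psi(z)\}^2$ has integral $z_0/2+O(v)$ there. This proves the claim.

The terms with $i\ge n/2$ carry a fixed fraction of the weight, so $d_n(x)\asymp\omega(|x|/h_n)$. Thus $g(s)\asymp(1+s)^{-2\beta}$. For $\beta\le1/2$ we get $J_n=\infty$, and $p_n$ is almost surely unbounded for large $n$. For $\beta>1/2$, with probability tending to one,

$$\sup_Ip_n-(2M\sigma_n^2a\log n)^{1/2}\ \asymp\ (\log n)^{-(2\beta-1)/(4\beta+2)}.$$

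So every exponent in $(0,1/2)$ occurs as the exact rate of the remainder.

*Example 3:* Let $\delta_t$ be the density proportional to $1+\sin(u^2/t^3)$ on $(0,t)$. This is a delta-family of positive type with $t\int\delta_t^2\to3/2$ as $t\to0$. Its total variation is $O(t^{-2})$, so each $p_n$ has continuous paths. For $0<v\le1/2$,

$$\int_{1/4}^{1/2}\{\sin((z+v)^2/t)-\sin(z^2/t)\}^2dz=\tfrac14+O(t/v).$$

A shift of $\delta_t$ by more than $t/2$ leaves half of its support unmatched. Hence $d_n(x)\ge c$ for $|x|\ge Ch_n^2$, so $g(s)\ge c$ for $s^2\le L-C$. It follows that $J_n\ge c\sqrt L$.

By Theorems 3.4 and 3.6, both $\sup_Ip_n$ and $\sup_I\hat p_n$ exceed $(1+c)\mu_n$ with probability tending to one. Thus (1.1) and its analogue for the estimator fail for this family, even when $h_n=n^{-1/5}$.
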